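# Distribution free testing for linear regression with feedback. The threshold $n/\log n$ for Gaussian regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression whose covariates may depend on the past in an arbitrary way. The errors are martingale differences with asymptotically unit conditional variance and bounded conditional fourth moment. We construct a randomised regression empirical process which converges to the Brownian sheet uniformly over all such covariates. For Gaussian errors we then find what this uniformity costs. With a fixed number of parameters and regular, non-random local limits of the design, the process attains the largest local power possible for distribution free tests. With $d$ i.i.d. Gaussian regressors and $d\log n/n\to c$, distribution free testing loses no information if $c=0$, and has no local power uniformly in the parameter if $c>0$. Tests which only keep their level retain exactly the fraction $(1-c)_+$ of the information.

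## 1. Introduction. An illustrative example with feedback

Suppose the observations $(X_i,z_i,Y_i)_{i=1}^n$ arrive one after another. Here $Y_i$ is the response, $z_i\in\mathbb R^d$ is the vector of regressors, and $X_i\in[0,1]^p$ is the covariate along which we look for deviations from the hypothesis
$$Y_i=z_i^T\theta+\epsilon_i. \tag{1}$$
The dimension $p$ is fixed, while $d$ may depend on $n$. We assume only that, for some filtration, $X_i$ and $z_i$ are $\mathcal F_{i-1}$-measurable, $Y_i$ is $\mathcal F_i$-measurable, and
$$E(\epsilon_i|\mathcal F_{i-1})=0,\qquad |E(\epsilon_i^2|\mathcal F_{i-1})-1|\le \frac1{\log n},\qquad E(\epsilon_i^4|\mathcal F_{i-1})\le C_0, \tag{2}$$
with a fixed $C_0>3$. This covers stationary, integrated and explosive autoregressions, as well as adaptively designed experiments.

Let $\mathcal P_n$ be the class of all such laws, with all $\theta$. Call a sequence of possibly randomised tests $\chi_n$ *valid* if $\limsup_n\sup_{\mathcal P_n}E\chi_n\le\alpha$, and *distribution free* if $\sup_{\mathcal P_n}|E\chi_n-\alpha|\to0$. Power is measured against the alternatives
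$$Y_i=z_i^T\theta+h(X_i)/\sqrt n+\epsilon_i. \tag{3}$$
We write $\Phi$ for the standard normal distribution function and $u_\alpha=\Phi^{-1}(1-\alpha)$.

Khmaladze [9] obtains a distribution free process, with no loss of information, by rotating the residuals and transporting the covariates to the uniform distribution. Of the covariates he requires little more than convergence of their empirical distribution, but the errors must be i.i.d. given all the covariates. Our aim is to find how much of this theory survives when earlier errors may influence later covariates.

The difficulty is already visible for $z_i=1$, $\theta=0$ and Gaussian errors, where no rotation is needed. Put $X_i=i/n$ for all but the last $k=\lfloor n^{3/4}\rfloor$ observations. Place these last $k$ in one gap of the grid by bisection, moving right after a positive response and left after a negative one (cf. [1]). The empirical distribution of the covariates tends to the uniform one. Inside the gap, however, all positive responses lie to the left of all negative ones. The Kolmogorov–Smirnov statistic is therefore of order $n^{1/4}$.

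For a remedy, consider a linear statistic
$$\sum_i a_iY_i=\theta^TD+\sum_i a_i\epsilon_i,\qquad D=\sum_i a_iz_i .$$
If the weights are predictable, the last sum is a martingale. The vector $D$, which we call the debt, must then be made negligible without knowledge of future regressors. This suggests two restrictions. The design may change at any moment, so a debt has to be repaid soon. Also, a new Gaussian regressor can reduce $|D|^2$ on average only by the factor $1-1/d$. For $d$ near $n/\log n$ a reduction by a factor of about $n$ is needed, and this takes $d\log n$ observations. We prove that both restrictions bind all tests, linear or not.

Distribution free model checks are known for independent observations [10], for sparse high-dimensional models [19], for stationary time series [12] and for nearly integrated covariates [20]. Each of these fixes a class of covariate processes. For single coefficients, least squares is asymptotically normal under a stability condition [13]. Predictable weights which nearly balance the regressors underlie the instruments of [11] and the debiasing methods of [5, 8], and we borrow this idea. The lower bounds of [8, 14] concern specially constructed adaptive designs, and [15] shows that feedback can seriously bias least squares when there are many regressors. In Theorem 3 below, by contrast, power is evaluated at an i.i.d. design, and the loss comes solely from having to keep the level under feedback. We know of no earlier determination of this loss.

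Section 2 constructs the process. Section 3 finds its power for fixed $d$ and proves a matching bound. Sections 4 and 5 treat growing $d$.

## 2. Linear regression with arbitrary predictable covariates

We first transport the covariates one at a time. Take integers $r=r_n\to\infty$ with $r\le\log n$, and cut $[0,1]^p$ into $r^p$ equal cubes with centres $c_j$. Let $n_j(i)$ count those of $\xi_1,\dots,\xi_i$ which equal $c_j$, where $\xi_i$ is the centre minimising
$$|X_i-c_j|^2+\omega\, n_j(i-1),\qquad \omega=n^{-3/4}. \tag{4}$$
This is a form of the dual gradient method for optimal transport [7]. A centre can be chosen only if its count exceeds the smallest count by at most $p/\omega$. So any two counts always differ by at most $p/\omega+1$.

Cut the time interval $[0,1]$ into $r$ equal parts too, and let $C_i\subset[0,1]^{p+1}$ be the cube containing $(i/n,\xi_i)$. Whatever the covariates, each cube occurs $(1+o(1))nr^{-p-1}$ times. For a set $B$ and a vector $v\in\mathbb R^n$ put
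$$\psi_i(B)=\frac{|B\cap C_i|}{|C_i|},\qquad w_n[v](s)=\frac1{\sqrt n}\langle v,\psi([0,s])\rangle,\quad s\in[0,1]^{p+1}.$$
Thus $w_n[v]$ is the partial sum process of $v$ on the grid, interpolated multilinearly. Uniformly in the covariates, for large $n$ and for rectangles $B,B'$,
$$\|\psi(B)\|^2\le2n|B|,\qquad n^{-1}\langle\psi(B),\psi(B')\rangle\to|B\cap B'|. \tag{5}$$
The first inequality holds for all Borel sets. Note also that $\sup_s|w_n[v](s)|\le\|v\|$.

Call a random lower triangular matrix $A$ a *causal contraction* if its $i$-th row is $\mathcal F_{i-1}$-measurable and $\|A\|\le1$. Let $\zeta$ be an independent standard normal vector, and let $W$ be the Brownian sheet on $[0,1]^{p+1}$. Completing a covariance with artificial noise, as we do next, goes back at least to [6].

**Lemma 1.** *Assume (2). Let $A$ be a causal contraction such that $\max_i|(A\psi)_i|\le\delta_n\sqrt n$ for all $\psi\in[-1,1]^n$, with non-random $\delta_n\to0$. Put*
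$$e=A^T\epsilon+(I-A^TA)^{1/2}\zeta .$$
*Then $w_n[e]$ converges in distribution to $W$ in $C[0,1]^{p+1}$.*

The proof is at the end of the section. It remains to find a causal contraction whose transpose almost annihilates the regression function. Let
$$G_i=\sum_{j\le i}z_jz_j^T,\qquad L_{ij}=z_i^TG_i^+z_j\,\mathbb I_{(j\le i)},\qquad \ell_i=L_{ii},$$
where $G^+$ is the pseudo-inverse. Then $(Lv)_i$ is the last fitted value in the least squares regression of $v_1,\dots,v_i$ on $z_1,\dots,z_i$. Up to normalisation, $I-L$ produces recursive residuals [4]. Let $H_k$ be the orthogonal projection onto the space of vectors $(z_1^Tu,\dots,z_k^Tu,0,\dots,0)$, $u\in\mathbb R^d$.

At step $i$ the residual sum of squares grows by at least $(v_i-(Lv)_i)^2$. After $k$ steps it equals $\sum_{i\le k}v_i^2-\|H_kv\|^2$. Therefore
$$\|H_kv\|^2\le2\sum_{i\le k}v_i(Lv)_i . \tag{6}$$

Choose $\Lambda=n^{1/12}$ and $N=n^{1/6}$. Let $\tau$ be the last $k\le n$ with $\ell_1+\dots+\ell_k\le\Lambda$. Let $J$ be the diagonal matrix of the predictable indicators of $\{i\le\tau,\ \ell_i\le N^{-2}\}$. The new residuals are
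$$\hat e=A^T(I-H_\tau)Y+(I-A^TA)^{1/2}\zeta,\qquad A=(I+NJL)^{-1}J . \tag{7}$$

**Theorem 1.** *For any $d=d_n$ and any sequence of laws from $\mathcal P_n$, the process $w_n[\hat e]$ converges in distribution to $W$.*

To prove this, let $a=A\psi$, so that $a+NJLa=J\psi$ and $a=Ja$. Multiply the $i$-th equation by $a_i$, sum over $i\le k$ and use (6):
$$\sum_{i\le k}a_i^2+\frac N2\|H_ka\|^2\le\sum_{i\le k}a_i\psi_i .$$
It follows that
$$\|A\|\le1,\qquad \|A^TH_k\|\le N^{-1/2}\quad\text{for every }k. \tag{8}$$
Also $|(La)_i|\le\ell_i^{1/2}\|H_ia\|$, whence $|a_i|\le|\psi_i|+N^{-1/2}\|\psi\|$. So Lemma 1 applies.

The rows of $A$ after $\tau$ vanish, and hence $\hat e-e=-A^TH_\tau\epsilon$. Since $(L\epsilon)_i-\ell_i\epsilon_i$ is predictable and $|L_{ij}|\le1$, inequality (6) gives a bound of the type used in [13]:
$$E\|H_\tau\epsilon\|^2\le2E\sum_{i\le\tau}\ell_i\epsilon_i^2\le4\Lambda .$$
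By (8), $E\|\hat e-e\|^2\le4\Lambda/N\to0$. $\square$

**Proof of Lemma 1.** Let $\psi$ be a fixed linear combination of vectors $\psi(B)$ for rectangles $B$. Then $a=A\psi$ is predictable, and
$$\langle e,\psi\rangle=\sum_ia_i\epsilon_i+(\|\psi\|^2-\|a\|^2)^{1/2}Z,$$
with $Z$ standard normal and independent of $\mathcal F_n$. Split $Z$ into $n$ i.i.d. increments. We obtain a martingale with total conditional variance $(1+o(1))\|\psi\|^2$, and $\sum a_i^4=o(n^2)$. By (5) and the martingale central limit theorem, the finite-dimensional distributions converge. The Burkholder–Rosenthal inequality and (5) give $E\langle e,\psi(B)\rangle^4\le Cn^2|B|^2$ for every rectangle, which implies tightness [2]. $\square$

## 3. On power considerations

Pure noise would also satisfy Theorem 1, so we must see what $\hat e$ retains. In this section $d$ is fixed, $z_i=f(X_i)$, and (2) and (3) hold.

Divide the sample into blocks of length $m=\lfloor\sqrt n\rfloor$. Let $P_{n,t}$ be the empirical distribution of $(X_i,z_i,h(X_i))$ in the block containing $\lceil nt\rceil$. Consider distributions $F_t$, $0\le t\le1$, with $\iint(|f|^2+h^2)\,dF_t\,dt<\infty$. They may be random, in which case all samples are defined on one probability space. Let $P_t$ be the law of $(X,f(X),h(X))$ for $X\sim F_t$. Let $h_t=h-\beta_t^Tf$ be the part of $h$ orthogonal to $f$ in $L_2(F_t)$, and put
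$$\mathcal I=\int_0^1\!\!\int h_t^2\,dF_t\,dt .$$
With $W_2$ the quadratic Wasserstein distance, our conditions are:

- **(L1)** $\int_0^1W_2^2(P_{n,t},P_t)\,dt\to0$ in probability.
- **(L2)** For almost every $t$, either $\int ff^TdF_t$ is non-singular or $h_t=0$.
- **(L3)** $P(\tau=n)\to1$.

By Brenier's theorem [3], the quadratic optimal coupling of the uniform distribution on $[0,1]^p$ with $F_t$ is unique and is given by a map $T_t$ from the former to the latter. Define
$$S(s)=\int_{[0,s]}h_t(T_t(y))\,dt\,dy .$$
The integrand has squared $L_2$-norm $\mathcal I$.

**Theorem 2.** *Assume (L1).*

*(i) If (L2) and (L3) hold, then $w_n[\hat e]-S$ converges in distribution to $W$. If the $F_t$ are also non-random, distribution free tests based on $w_n[\hat e]$ have limiting power arbitrarily close to $\Phi(\sqrt{\mathcal I}-u_\alpha)$.*

*(ii) Suppose the errors are conditionally standard normal, $f$ takes two linearly independent values, and $\mathcal I\le\mathcal I_0$ almost surely for a constant $\mathcal I_0$. Then every distribution free test satisfies $\limsup E\chi_n\le\Phi(\sqrt{\mathcal I_0}-u_\alpha)$.*

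For stationary ergodic covariates with non-singular $\int ff^TdF$, and for laws contiguous to them, all three conditions hold with $F_t=F$. Here (L3) follows from $\sum_{i>k}\ell_i\le\log(\det G_n/\det G_k)$. In this case $\mathcal I$ is the information available without feedback, and nothing is lost.

At the other extreme, let $X_{\lceil nt\rceil}$ converge uniformly to a continuous path, as a function of a rescaled random walk does. Then each $F_t$ is a point mass. If $f$ and $h$ are continuous and the model has an intercept, then $\mathcal I=0$, and (ii) leaves no local power to any distribution free test.

To prove (i), note that by (8) and the proof of Theorem 1 it suffices to show that $n^{-1/2}w_n[A^Th]\to S$. Here $h$ also denotes the vector $(h(X_i))$. This statement concerns only the covariates, so by passing to subsequences we may argue pathwise. Write $\|v\|_n^2=\|v\|^2/n$.

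Let $v$ be the vector of least squares residuals of $h$, fitted separately in each block. By (L1) and (L2), $\|v\|_n^2\to\mathcal I$. At most $\Lambda N^2$ blocks have $\sum\ell_i>N^{-2}$. They contain $o(n)$ indices, so by uniform integrability they contribute $o(1)$ to $\|v\|_n^2$. Let $v'$ be $v$ with these blocks set to zero.

The sums $\sum_{j\le i}z_jv'_j$ vanish at the ends of the blocks, and $|L_{ij}|\le(\ell_i\ell_j)^{1/2}$. Hence $\|Lv'\|\le N^{-2}\|v'\|$. Since $Jv'=v'$, we have $v'-Av'=NALv'$, and so $\|v-Av\|_n\to0$. Every contraction satisfies
$$\|v-A^Tv\|^2\le2\langle v,v-Av\rangle, \tag{9}$$
and therefore $\|v-A^Tv\|_n\to0$ as well.

Given $\eta>0$, choose a step function $b_t$ with $\iint((b_t-\beta_t)^Tf)^2dF_t\,dt<\eta^2$. Move its jumps to the ends of blocks and put $y_i=b_{i/n}^Tz_i$. The vector $y$ is a sum of boundedly many vectors of norm $O(\sqrt n)$ from the ranges of the $H_k$, so $\|A^Ty\|_n\to0$ by (8). As $v$ is an orthogonal projection of $h-y$, Pythagoras' theorem gives $\limsup\|h-y-v\|_n\le\eta$. Altogether,
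$$\limsup\|A^Th-(h-y)\|_n\le2\eta . \tag{10}$$

Now consider the transport. Put $\pi_j(i)=\omega(n_j(i)-ir^{-p})$, so that $\sum_j\pi_j(i)=0$. If $j_i$ is the index chosen in (4), then at step $i$ the sum $\sum_j\pi_j^2$ grows by at most $2\omega\pi_{j_i}(i-1)+\omega^2$. Hence $\sum_i\pi_{j_i}(i-1)\ge-\omega n/2$.

In each block, compare the choice (4) with the optimal fractional assignment which uses all centres equally. Each $\pi_j$ varies by at most $\omega m$ within a block, and $\omega m\to0$. Therefore
$$\limsup\frac1n\sum_i|X_i-\xi_i|^2\le\int_0^1W_2^2(F_t,\text{uniform})\,dt .$$
In any weak limit of the empirical distribution of $(i/n,X_i,z_i,h(X_i),\xi_i)$, the pair $(t,\xi)$ is uniform and $(X,z,h)$ has law $P_t$ given $t$. By the last display the coupling of $X$ and $\xi$ is optimal for almost every $t$, so $X=T_t(\xi)$. Consequently, for each rectangle $B$,
$$n^{-1}\langle h-y,\psi(B)\rangle\to\int_B(h-b_t^Tf)(T_t(x))\,dt\,dx .$$
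The first inequality in (5) gives equicontinuity, so this convergence is uniform over $B=[0,s]$. Use (10) and let $\eta\to0$.

For non-random $F_t$, approximate $h_t(T_t(x))$ in $L_2$ by a step function. Its integral with respect to $w_n[\hat e]$ is the required test statistic.

To prove (ii), we show that a distribution free test keeps its size even when $\theta$ changes with time. Regard the conditional distributions of $X_i$ given the observed past as a design rule. Changing the alternative on an event of arbitrarily small probability, we may assume that $\sum(|z_i|^2+h^2(X_i))\le Cn$ always: freeze the covariate at a fixed point before the sum becomes too large. Under this rule, all the laws used below have likelihood ratios bounded in $L_2$, and so are mutually contiguous.

Fix a moment of time. Let $V(b)$ be the conditional probability of rejection, given the data so far, if the parameter is $\theta+b/\sqrt n$ from then on. Let $V^x(b)$ be the same probability when all later covariates are put equal to $x$. Switching to $x$ on an event determined by the data so far gives another law in $\mathcal P_n$. Apply this to the event $\{V(b)>V^x(b)\}$ and to its complement. We obtain $V(b)-V^x(b)\to0$ in probability. This step is a converse to the conditional error principle of [16].

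Now $V^x(b)$ depends on $b$ only through $f(x)^Tb$. Let $f(x)$ and $f(x')$ be linearly independent. Given $b$ and $b'$, choose $b''$ with $f(x)^Tb''=f(x)^Tb$ and $f(x')^Tb''=f(x')^Tb'$. Then, up to terms $o_P(1)$,
$$V(b)=V^x(b)=V^x(b'')=V(b'')=V^{x'}(b'')=V^{x'}(b')=V(b').$$

Cut the sample into $K$ equal intervals. Let $Q$ be the law with parameter $\theta+b_k/\sqrt n$ on the $k$-th interval, where $b_k$ depends on earlier data and takes values in a fixed finite set. Remove the changes of parameter one by one, starting with the last. The preceding display shows that $E_Q\chi_n\to\alpha$.

The conditional means under (3) and under $Q$ differ by $\delta_i=(h(X_i)-b_k^Tz_i)/\sqrt n$. We can arrange that $\sum\delta_i^2\le\mathcal I_0+\eta$ with probability at least $1-\eta$ under (3), for large $n$. For non-random $F_t$, use a step function as in (i).

In general, let $b_k$ be the ridge regression coefficient of $h$ on $f$ in interval $k-1$, with penalty $\lambda$. Shrink it radially into the ball of radius $R$ and round it to a finite net. Let successively $n\to\infty$, the mesh of the net tend to $0$, $K\to\infty$, $R\to\infty$ and $\lambda\to0$. By Lebesgue's differentiation theorem and dominated convergence, $\sum\delta_i^2$ tends to $\mathcal I$.

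Stop the $\delta_i$ before their sum of squares exceeds $\mathcal I_0+\eta$. This changes the alternative by at most $\eta$ in total variation. Append one normal observation whose shift brings the sum to exactly $\mathcal I_0+\eta$. The log-likelihood ratio with respect to $Q$ is then exactly normal with this variance, and the Neyman–Pearson lemma completes the proof. $\square$

## 4. The case of many parameters

We now evaluate power at a design with no feedback at all. Let $z_i=(f(X_i),g_i)$, where $X_i\sim F$, the $g_i$ are standard normal vectors, $\epsilon_i\sim N(0,1)$, and all these are independent. The functions $f$ and $h$ are fixed, with
$$\int(|f|^4+h^4)\,dF<\infty,\quad\int ff^TdF=I,\quad\int hf\,dF=0,\quad\mathcal I=\int h^2dF>0 .$$
We call this the *Gaussian design*. The *guaranteed power* of a test is the infimum over $\theta$ of its power against (3) in this design. For a test based on residuals it is simply the power. Validity and distribution freeness still refer to the whole of $\mathcal P_n$.

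**Theorem 3.** *Consider the Gaussian design with $d\to\infty$ and $d\log n/n\to c\in[0,\infty]$.*

*(i) If $c=0$ and $r_n$ grows slowly enough, there are residuals $\hat e$ such that $w_n[\hat e]$ converges to $W$ along every sequence from $\mathcal P_n$, and to $W+S$ under (3). Here $S$ is as in Section 3, with $F_t=F$ and $h_t=h$, and carries the full information $\mathcal I$.*

*(ii) If $c>0$, the guaranteed power of every distribution free test has upper limit at most $\alpha$.*

*(iii) The supremum, over valid tests, of the limiting guaranteed power is*
$$\Phi\big(\sqrt{(1-c)_+\,\mathcal I}-u_\alpha\big).$$

Without feedback the effective sample size would be $n-d$. By (iii), the possibility of feedback reduces it to $n-d\log n$. We give the two constructions here and the upper bounds on power in Section 5.

We use the following result of [17]. For $m$ i.i.d. vectors in $\mathbb R^d$ with $Ezz^T=I$ and $E(u^Tz)^4\le C|u|^4$, we have $\sum z_iz_i^T\ge(m/2)I$ with probability at least $1-\delta$, provided $m\ge C'(d+\log(2/\delta))$. Here $C'$ depends only on $C$.

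To prove (i), put $c_n=d\log n/n$ and
$$M=\lceil nc_n^{1/4}\rceil,\qquad w=\lceil nc_n^{1/2}\rceil,\qquad\gamma=c_n^{1/4}/d .$$
Let $r^{p+1}M/n\to0$. Divide the sample into blocks of length $M$, and let $\bar\psi$ be $\psi$ with the last $w$ coordinates of each block set to zero. In block $b$ define $a=A_b\psi$ recursively by
$$a_i=\bar\psi_i-\gamma z_i^TD_i,\qquad D_i=D_{i-1}+a_iz_i,$$
starting from $D=0$. As $2a_iz_i^TD_i\ge|D_i|^2-|D_{i-1}|^2$, we have, with the sum taken within the block,
$$\sum_{j\le i}a_j(\bar\psi_j-a_j)\ge\gamma|D_i|^2/2 . \tag{11}$$
Thus $\|A_b\|\le1$ and $|D_i|^2\le\|\psi\|^2/\gamma$.

Let $H_{(b)}$ be the projection onto the regressors within block $b$. Say that the block *passes* if $\|H_{(b)}A_b\|\le1/n$. Let $A$ be block diagonal, with blocks $A_b$ up to and including the first one which fails, and zero afterwards and on any incomplete block. This is a causal contraction, and Lemma 1 applies with $\delta_n=\sqrt{M/n}$. Define
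$$\hat e=\sum A_b^T(I-H_{(b)})Y_{(b)}+(I-A^TA)^{1/2}\zeta,$$
where $Y_{(b)}$ is the part of $Y$ in block $b$, and the sum is over the blocks before the first failure.

Under the hypothesis, these blocks contribute at most $\|\epsilon\|/n$ to $\|\hat e-e\|$. There remains the failed block. For each block and each grid point, $n^{-1/2}\langle A_b\psi,\epsilon_{(b)}\rangle$ has fourth moment $O(M^2/n^2)$. Its maximum over blocks and grid points therefore has fourth moment $O(r^{p+1}M/n)=o(1)$. This proves convergence to $W$.

In the Gaussian design, $\kappa_i=\gamma|z_i|^2/(1+\gamma|z_i|^2)$ tends to $0$ in probability. So for large $n$ and all $u$,
$$E(1-\kappa_i)^2(u^Tz_i)^2\ge|u|^2/2 . \tag{12}$$
When $\bar\psi_i=0$, the recursion gives
$$|D_i|^2\le|D_{i-1}|^2-2\gamma(1-\kappa_i)^2(z_i^TD_{i-1})^2 .$$
By (12), the last $w$ steps multiply $E|D|^2$ by at most $e^{-\gamma w}$, and $\gamma w/\log n\to\infty$. Apply this to each coordinate vector $\psi$ and use [17]. With probability tending to one, all blocks pass.

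On this event $a=Ah$ is given by the recursion in every complete block. For that recursion, with $b_i=\gamma z_i^TD_{i-1}$,
$$\bar h_i-a_i=\kappa_i\bar h_i+(1-\kappa_i)b_i,\qquad E\,\bar h_ib_i=0 .$$
Put $R=E\|\bar h-a\|^2$ and $R_0=\sum E\kappa_i\bar h_i^2=o(n)$. By (12), $\sum Eb_i^2\le4(R+R_0)$. By (11),
$$R\le E\langle\bar h,\bar h-a\rangle\le R_0+2\sqrt{R_0(R+R_0)},$$
so $R=o(n)$. Since $w/M\to0$, inequality (9) yields $\|A^Th-h\|_n\to0$ in probability. The transport argument of Section 3 identifies the shift as $S$, which proves (i).

We next attain the bound in (iii) for $c<1$; for $c\ge1$ the trivial test attains it. Fix a small $\eta>0$ and put $n_1=n-\lceil(1+\eta)d\log n\rceil$. Define
$$a_i=\bar h_i-\gamma_iz_i^TD_{i-1},\qquad D_i=D_{i-1}+a_iz_i,\qquad D_0=0,$$
where $\bar h_i=h(X_i)$ and $\gamma_i=1/(d\sqrt{\log n})$ for $i\le n_1$, while $\bar h_i=0$ and $\gamma_i=1/d$ afterwards. The second phase is a form of the randomised Kaczmarz iteration [18].

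In the Gaussian design $E|z_i|^2z_iz_i^T\le(d+C)I$. Hence, for large $n$,
$$E|D_i|^2\le\begin{cases}(1-\gamma_i)E|D_{i-1}|^2+Cd,&i\le n_1,\\ (1-1/d+C/d^2)E|D_{i-1}|^2,&i>n_1.\end{cases}$$
So $E|D_i|^2\le Cd^2\sqrt{\log n}$ throughout, and
$$E\|a-\bar h\|^2=\sum\gamma_i^2E|D_{i-1}|^2=o(n),\qquad E|D_n|^2=o(n).$$
By [17], $\|H_na\|^2=D_n^TG_n^{-1}D_n\to0$ in probability. Therefore, for some $\delta_n\to0$, the event
$$\|H_na\|\le\delta_n,\qquad\max|a_i|\le\delta_n\sqrt n,\qquad\big|\|a\|^2/(n_1\mathcal I)-1\big|\le\delta_n \tag{13}$$
has probability tending to one. Reject when (13) holds and $\langle a,(I-H_n)Y\rangle>u_\alpha\sqrt{n_1\mathcal I}$.

Under any law from $\mathcal P_n$, on the event (13) the statistic differs from $\langle a,\epsilon\rangle$ by at most $\delta_n\|\epsilon\|=o_P(\sqrt n)$. Stop the weights before they break the upper bounds on $|a_i|$ and $\|a\|$, and complete the variance to $(1+\delta_n)n_1\mathcal I$ as in Lemma 1. The result is asymptotically normal, and on (13) it differs from $\langle a,\epsilon\rangle$ by $o_P(\sqrt n)$. So the test is valid. Under (3) its standardised shift is $\sqrt{n_1\mathcal I/n}+o_P(1)$, and $\eta$ is arbitrary.

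## 5. How feedback imitates an alternative

For $c=0$ the upper bound in (iii) is the Neyman–Pearson bound, so let $c>0$. Let $q$ be the smaller of $\lfloor2n/\log n\rfloor$ and the number of Gaussian regressors. From now on $g_i$ denotes the first $q$ of these regressors. Give them a random coefficient
$$\vartheta\sim N(0,\sigma^2I),\qquad\sigma^2=1/(n\log n),$$
and give all other regressors coefficient zero. Call an observation *idle* if $g_i=0$ and $Y_i$ is an independent standard normal variable, the other covariates being generated as before.

**Lemma 2.** *Fix $\eta\in(0,1)$. Let $\mathcal W$ be an interval of at most $(1-\eta)q\log n$ indices, and let $\mathcal E$ be an event determined by the observations before $\mathcal W$. Let $Q$ be the following law. Before $\mathcal W$ the observations follow the Gaussian design and (1). On $\mathcal E$, those in $\mathcal W$ follow the Gaussian design and (3). All others are idle.*

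*Then $Q$ is within $o(1)$ in total variation of a mixture of laws from $\mathcal P_n$, uniformly in $\mathcal W$ and $\mathcal E$.*

We first complete the proof of Theorem 3. It suffices to bound the power averaged over $\vartheta$.

For (iii), let $\mathcal W$ be the longest permitted interval ending at $n$, and let $\mathcal E$ be the sure event. A valid test has $\limsup E_Q\chi_n\le\alpha$. The alternative differs from $Q$ by a Gaussian shift outside $\mathcal W$, of squared length $(1-|\mathcal W|/n)\mathcal I+o_P(1)$. Apply the Neyman–Pearson lemma and let $\eta\to0$.

For (ii), cut the sample into a bounded number $K$ of intervals permitted by the lemma with $\eta=2/3$. Let $U_k$ be the probability of rejection when the observations in the first $k$ intervals are given and the rest are idle. It does not involve $\vartheta$. Moreover $U_K=\chi_n$ and $U_0\to\alpha$.

Let $Q^k$ be the Gaussian design with the shift in interval $k$ only, and $Q_k$ that with the shift in the first $k$ intervals. Apply Lemma 2 to interval $k$, once with $\mathcal E$ and once with the empty event. Since the test is distribution free,
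$$\sup_{\mathcal E}\big|E_{Q^k}\,\mathbb I_{\mathcal E}(U_k-U_{k-1})\big|\to0 . \tag{14}$$

The density of $Q_k$ with respect to $Q^k$, jointly with $\vartheta$, is
$$\exp\sum\Big[\frac{h(X_i)}{\sqrt n}(Y_i-g_i^T\vartheta)-\frac{h^2(X_i)}{2n}\Big],$$
with the sum over the first $k-1$ intervals. It is asymptotically lognormal with mean one, and hence uniformly integrable. The terms containing $\vartheta$ have total variance at most $\mathcal Iq\sigma^2\to0$. So the density can be approximated in $L_1$ by bounded functions of the observations before interval $k$. By (14), $E_{Q_k}U_k-E_{Q_{k-1}}U_{k-1}\to0$. Summing over $k$ gives $E_{Q_K}\chi_n\to\alpha$. $\square$

**Proof of Lemma 2.** The idea is to let each regressor disclose a little about the parameter, just enough to move the predicted response by $h(X_i)/\sqrt n$. Put
$$P_i=\Big(\sigma^{-2}I+\sum_{j\le i}g_jg_j^T\Big)^{-1}.$$
We generate the observations together with vectors $\mu,\Delta\in\mathbb R^q$ and a number $\rho$, all initially zero. Step $i$ has three stages, in which $P=P_{i-1}$.

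1. Choose a unit vector $u$ with $\Delta=|\Delta|u$. Draw $X_i\sim F$ and $a\sim N(0,1)$ independently. Put $\kappa_i=0$ before $\mathcal W$, and within $\mathcal W$ put
$$\kappa_i=\big(h(X_i)/\sqrt n-|\Delta|a\big)\big/\operatorname{tr}P^{1/2}.$$

2. Draw $\tilde g\sim N(0,I)$ and put $g_i=\tilde g+(a-u^T\tilde g)u$. Add $\kappa_iP^{1/2}\tilde g$ to $\Delta$, and add $\kappa_i^2$ to $\rho$.

3. With $s=1+g_i^TPg_i$, draw independent $y'\sim N(0,(1-\rho)s)$ and $y''\sim N(0,\rho s)$. Put
$$Y_i=g_i^T(\mu+\Delta)+y'+y''.$$
Add $Pg_i(y'+y'')/s$ to $\mu$, and subtract $Pg_iy''/s$ from $\Delta$.

The construction ends when the idle observations begin. It is *aborted* after stage 1 if $\rho+\kappa_i^2>1$, and after stage 2 if $|g_i|^2>2q$. We shall read it in two ways.

*As a hypothesis.* At the end, or on abortion, draw $\theta'$ from
$$N\big(\mu+\Delta,\ (1-\rho)P\big), \tag{15}$$
with the current values of all quantities. After an abortion, generate the remaining observations from (1) with coefficient $\theta'$ and standard normal errors.

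In stage 2 the mean in (15) receives a centred Gaussian increment with covariance $\kappa_i^2P$. In stage 3 it receives $Pg_iy'/s$, with covariance $(1-\rho)(P_{i-1}-P_i)$. In both cases the covariance in (15) decreases by exactly this amount, which is known before the stage begins. By backward induction, (15) is the conditional law of $\theta'$ after every stage.

Given the history before stage 3, the variables $\theta'$ and $Y_i-g_i^T\theta'$ are therefore jointly Gaussian. Their covariance is $(1-\rho)Pg_i-(1-\rho)Pg_i=0$. The second has mean zero and variance
$$s-(1-\rho)g_i^TPg_i=1+\rho\,g_i^TPg_i\in[1,\ 1+2q\sigma^2\rho]. \tag{16}$$
Since $2q\sigma^2\le4/\log^2n$, the observations given $\theta'$ satisfy (1) and (2) for large $n$. Their law is thus a mixture of laws from $\mathcal P_n$.

*As an alternative.* Draw instead $\vartheta$ from $N(\mu,P)$. The same argument shows that this is the conditional law of $\vartheta$ after every stage; in particular $\vartheta\sim N(0,\sigma^2I)$. Stages 1 and 2 do not change this law. So, given $\vartheta$ and the past, $(X_i,g_i)$ is distributed as in the Gaussian design.

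Given $\vartheta$ and the history before stage 3, $Y_i$ is normal with mean $g_i^T(\vartheta+\Delta)$ and variance $1$. Before $\mathcal W$ we have $\Delta=0$. Within $\mathcal W$,
$$g_i^T\Delta=h(X_i)/\sqrt n+\delta_i,\qquad\delta_i=\kappa_i\big(g_i^TP^{1/2}\tilde g-\operatorname{tr}P^{1/2}\big).$$
After an abortion, continue according to $Q$ and put $\delta_i=0$. By the chain rule and convexity, the Kullback–Leibler divergence of the resulting law from $Q$ is at most $\frac12\sum E\delta_i^2$.

The two readings give the same observations unless there is an abortion. It remains to show that abortion is unlikely and that $\sum E\delta_i^2\to0$. Before abortion,
$$P\le\sigma^2I,\qquad\operatorname{tr}P^{1/2}\ge\sigma\Big(q-\frac{\sigma^2}2\sum_{j<i}|g_j|^2\Big)\ge\sigma q(1-n\sigma^2).$$
Put $R_i=q\sigma^2\sum_{j\le i}E\kappa_j^2$, where $\kappa_j=0$ if step $j$ is never begun. The increments of $\Delta$ are martingale differences. Those of stage 2 contribute at most $R_i$ to $E|\Delta|^2$ after step $i$, and those of stage 3 at most $2n\sigma^2R_i$. Consequently, for $i\in\mathcal W$,
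$$R_i-R_{i-1}\le\frac{\mathcal I/n+(1+2n\sigma^2)R_{i-1}}{q(1-n\sigma^2)^2}.$$
As $n\sigma^2\to0$, each step multiplies $R_i+\mathcal I/n$ by at most $1+(1+o(1))/q$. There are at most $(1-\eta)q\log n$ such steps, so
$$R_n\le n^{-\eta+o(1)}. \tag{17}$$

Since $q\sigma^2$ is of order $\log^{-2}n$, the probability of abortion is at most
$$R_n/(q\sigma^2)+nP(|g_1|^2>2q)\to0 .$$
Finally,
$$g_i^TP^{1/2}\tilde g-\operatorname{tr}P^{1/2}=\big(\tilde g^TP^{1/2}\tilde g-\operatorname{tr}P^{1/2}\big)+(a-u^T\tilde g)\,u^TP^{1/2}\tilde g .$$
Given stage 1, this has second moment at most $C\sigma^2(q+a^2)$. If the step is not aborted, then $a^2\le2q$. Hence $\sum E\delta_i^2\le CR_n\to0$. $\square$

This proof used the small tolerance for the conditional variance allowed in (2). By (16) and (17), the squared deviations of these variances from $1$ have sum $O_P(n^{1-2\eta+o(1)})$. For $\eta>1/2$ the errors can therefore be replaced by standard normal ones at a cost of $o(1)$ in total variation. Thus, if the hypothesis is restricted to i.i.d. standard normal errors, Theorem 3(ii) remains true, and the upper bound in (iii) holds with $c/2$ in place of $c$. We have not determined the exact constant for this smaller hypothesis.
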